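\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Squaring Law for Saddle Escape with Uncentered Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A smooth network of depth $L$ with $\sigma(0)=0$, started from weights of size $\varepsilon$, waits a time of order $\varepsilon^{-(L-2)}$ before it learns, whatever the mean $\mu$ of its labels. We show that when $\sigma(0)\neq0$, as for the sigmoid and softplus, the label mean controls this wait. Fitting the mean reinitializes the network: the readout moves to scale $|\mu|$, and each layer below it is seeded at the \emph{square} of the scale above. For $L\geq4$ we determine the escape time up to constants, uniformly in small $(\varepsilon,\mu)$ and with no assumption on the initial overlap. It passes through $L-1$ regimes, from $\varepsilon^{-(L-2)}$ for centered labels to $|\mu|^{-(2^{L-2}-1)}\log(1/|\mu|)$ at zero initialization, where we also find the exact prefactor. Finally, for fixed labels with nonzero mean and every large enough width $N$, gradient flow from zero leaves a fixed neighborhood of the origin in time $N^{\Theta(2^L)}$, which is doubly exponential in the depth.
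\end{abstract}

\section{Introduction}

A deep network with small weights spends a long time predicting a constant. The gradient reaching any one layer is a product of all the others, so the layers must grow together before the output depends appreciably on the input. In linear networks of depth $L\geq3$ and initial scale $\varepsilon$, this takes a time of order $\varepsilon^{-(L-2)}$ \citep{Saxe2014,Jacot2021}. The same scale governs homogeneous and ReLU networks \citep{KumarHaupt2025,Bantzis2025}. Behind it lies a conservation law, which forces adjacent layers to gain squared norm at equal rates \citep{Arora2018,DuHuLee2018}.

\citet{RawalDeWeese2026} carried this picture over to smooth activations. They showed that the conservation law fails by the \emph{homogeneity defect} $\varphi_\sigma(z)=z\sigma'(z)-\sigma(z)$. When $\sigma(0)=0$, the defect is too small to affect the first escape. Given a positive initial overlap, the escape exponent is then fixed by the number of small layers, and the signal strength by $\|\E[yx]\|$. Their inputs are centered, so adding a constant to the labels changes neither.

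For the sigmoid and softplus, however, $\varphi_\sigma(0)=-\sigma(0)$ is not small at all. Uncentered units have long been known to create a stiff direction in the loss \citep{LeCun1991} and to hamper deep sigmoid networks \citep{GlorotBengio2010}, whose trainability is also sensitive to the mean of the initial weights \citep{YilmazPoli2022}. It is known too that networks tend to learn the label mean first, which \citet{Rubruck2024} proved for linear networks with biases. These works do not determine how long a deep network then remains at the constant predictor. We ask: \emph{does fitting the label mean change how long the network waits to learn anything else?}

It does, and the dependence is unusually steep. While the mean is being fitted, the balance between adjacent layers is replaced by a parabolic relation, in which each layer grows to the square of the layer above. Let $N$ be the width, and set
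\begin{equation*}
	\xi\doteq\frac{\sigma'(0)\,\E[y]}{2\sigma(0)\sqrt N},\qquad s_\ell\doteq\varepsilon+|\xi|^{2^{L-\ell}}\quad(2\leq\ell\leq L).
\end{equation*}
We prove that for $L\geq4$, the time needed to beat the best constant predictor by a fixed small margin is
\begin{equation*}
	\tau=\Theta\left(\frac{\log(1+s_3/s_2)}{s_3s_4\cdots s_L}\right)
\end{equation*}
in probability, uniformly over small $\varepsilon$ and $\xi$. Centered labels give the familiar $\varepsilon^{-(L-2)}$. A small fixed nonzero mean keeps $\tau$ bounded as $\varepsilon\to0$, so centering the labels can slow training by an arbitrarily large factor. At $\varepsilon=0$ the exponent of $1/|\xi|$ is $2^{L-2}-1$, whereas the exponents in the laws above are linear in the depth.

Since $\xi$ decreases with width, wide networks have small $\xi$ even when the label mean is of order one. Our second result treats zero initialization with constants independent of depth and width, and gives an exit time $N^{\Theta(2^L)}$. For comparison, the lower bounds of \citet{Shamir2019} and \citet{Hu2020} for narrow, randomly initialized linear networks are singly exponential in the depth.

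Section~\ref{sec:setup} fixes the model. Section~\ref{sec:balance} derives the identity behind the squaring, Section~\ref{sec:mean} states and proves the escape law, and Section~\ref{sec:depth} gives the bounds that are uniform in depth and width. Section~\ref{sec:discussion} discusses what remains open.

\section{Setup}\label{sec:setup}

We use the bias-free architecture of \citet{RawalDeWeese2026},
\begin{equation*}
	f(x;W)=W_L\sigma\left(W_{L-1}\sigma\left(\cdots\sigma(W_1x)\right)\right),
\end{equation*}
with input dimension $d$, hidden width $N$ and scalar output. Put $h_0=x$, $z_\ell=W_\ell h_{\ell-1}$, $h_\ell=\sigma(z_\ell)$ and $\delta_\ell\doteq\nabla_{z_\ell}f$, so that $\delta_L=1$. Training follows
\begin{equation*}
	\dot W=-\nabla\mathcal L,\qquad\mathcal L(W)\doteq\tfrac12\E\left[(f-y)^2\right],\qquad W_\ell(0)=\varepsilon G_\ell,
\end{equation*}
where $\E$ may be a population or an empirical average. The statistics of the data that will matter are
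\begin{equation*}
	\mu\doteq\E[y],\qquad A_0\doteq\Cov(x,y),\qquad\Gamma\doteq\|A_0\|,\qquad\hat a\doteq A_0/\Gamma .
\end{equation*}

\begin{assumption}\label{ass}
	For a constant $\kappa\geq1$, the following hold:
	\begin{enumerate}[label=\alph*.]
		\item $\sigma\in C^2(\R)$ has bounded first and second derivatives, $\alpha\doteq\sigma'(0)>0$, and $\sigma(0)\neq0$;
		\item $\E\|x\|^4\leq\kappa$, $\E[y^2]\leq\kappa$ and $\Gamma\geq1/\kappa$;
		\item $\varepsilon\geq0$, and $G=(G_1,\dots,G_L)$ has a fixed law with a Lebesgue density.
	\end{enumerate}
\end{assumption}

Assumption~\ref{ass}a covers the sigmoid, softplus, and $\tanh(\cdot+c)$ for $c\neq0$. The moment bounds make $\nabla\mathcal L$ locally Lipschitz. The flow exists for all time because $\int\|\dot W\|^2dt\leq\mathcal L(0)$.

All norms are Euclidean or Frobenius, and $\nabla_\ell$ is the gradient in $W_\ell$. For scalars we abbreviate $a_{i:j}\doteq a_ia_{i+1}\cdots a_j$, with empty products equal to one. We write
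\begin{equation*}
	u_\ell\doteq\|W_\ell\|,\qquad\hat u_\ell\doteq\prod_{j\neq\ell}u_j,\qquad R\doteq u_1,\qquad M\doteq\max_\ell u_\ell .
\end{equation*}
Finally, let $e\doteq\mathbf 1/\sqrt N\in\R^N$, $Q\doteq I-ee^\top$ and $b\doteq\sigma(0)\sqrt N$. At $W=0$ every hidden layer outputs the vector $be$.

\section{Recentered Balance}\label{sec:balance}

When $\sigma(0)\neq0$, the imbalance $\|W_{\ell+1}\|^2-\|W_\ell\|^2$ is not conserved even to leading order. The leading term of its drift can be removed by measuring the lower layer from a different center.

\begin{proposition}\label{prop:balance}
	Let $g_\ell\doteq(f-y)W_{\ell+1}^\top\delta_{\ell+1}$. For $2\leq\ell<L$,
	\begin{equation*}
		\frac{d}{dt}\left(\|W_{\ell+1}\|^2-\left\|W_\ell+\alpha^{-1}ee^\top\right\|^2\right)=2\E\left\langle g_\ell,\ \varphi_\sigma(z_\ell)+\frac{\mathbf 1^\top h_{\ell-1}}{\alpha N}\,\sigma'(z_\ell)\right\rangle,
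	\end{equation*}
	and the second vector in the inner product vanishes at $W=0$.
\end{proposition}
\begin{proof}
	We have $\dot W_\ell=-\E[(\sigma'(z_\ell)\odot g_\ell)h_{\ell-1}^\top]$, where $\odot$ is the entrywise product, and $W_{\ell+1}^\top\dot W_{\ell+1}=-\E[g_\ell h_\ell^\top]$. These give
	\begin{equation*}
		\frac{d}{dt}\left(u_{\ell+1}^2-u_\ell^2\right)=2\E\langle g_\ell,\varphi_\sigma(z_\ell)\rangle,\qquad\frac{d}{dt}e^\top W_\ell e=-\frac1N\E\left[\langle g_\ell,\sigma'(z_\ell)\rangle\mathbf 1^\top h_{\ell-1}\right].
	\end{equation*}
	Subtract $2/\alpha$ times the second equation from the first. At $W=0$ each entry of the resulting vector is $-\sigma(0)+\sigma(0)$.
\end{proof}

The first equation in the proof is Theorem~3.1 of \citet{RawalDeWeese2026}. A related drift identity for neurons with a trainable bias appears in \citet[Proposition~3.5]{Beyond2027}. Here the mean incoming weight plays the part of the bias.

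To see what the recentering does, take layers of the form $W_\ell=\omega_\ell ee^\top$. The level set through the origin is the hyperbola $\omega_{\ell+1}^2=\omega_\ell^2+2\omega_\ell/\alpha$, and the origin is its \emph{vertex}. Near the vertex,
\begin{equation}\label{eq:parabola}
	\frac\alpha2\omega_\ell\approx\left(\frac\alpha2\omega_{\ell+1}\right)^2 .
\end{equation}
Lemma~\ref{lem:cascade} below proves that the full flow obeys this relation while it fits the mean.

\section{Label Mean}\label{sec:mean}

\subsection{Layer Scales}

Let $m\doteq\E[f]-\mu$ be the mean residual. The improvement over the best constant predictor is
\begin{equation*}
	F\doteq\tfrac12\Var(y)-\mathcal L=\Lambda-\tfrac12m^2,\qquad\Lambda\doteq\Cov(f,y)-\tfrac12\Var(f).
\end{equation*}
In these terms the flow reads
\begin{equation}\label{eq:flow}
	\dot W=-m\nabla m+\nabla\Lambda,\qquad\dot F=\|\dot W\|^2 .
\end{equation}
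For a margin $\eta>0$, the escape time is $\tau\doteq\inf\{t\geq0:F(t)\geq\eta\}$. The scales that determine it are
\begin{equation*}
	\xi\doteq\frac{\alpha\mu}{2b},\qquad s_\ell\doteq\varepsilon+|\xi|^{2^{L-\ell}}\quad(\ell\geq2),\qquad s_1\doteq s_2,\qquad s\doteq s_L,\qquad S\doteq s_{3:L}.
\end{equation*}

The following informal picture explains these definitions. The first term of \eqref{eq:flow} acts quickly and stops when $b\omega_L\approx\mu$, that is, when $\alpha\omega_L/2\approx\xi$. By \eqref{eq:parabola}, layer $\ell$ has then received a seed of size $|\xi|^{2^{L-\ell}}$ on top of its random part. The second term acts slowly. Under it the two smallest layers amplify each other exponentially, at a rate given by the product $S$ of the others. Once they reach the size of the third layer, growth becomes superexponential and little time remains. This suggests a delay of $S^{-1}\log(s_3/s_2)$.

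\subsection{Escape Law}

In this section the \emph{fixed parameters} are $\sigma$, $d$, $N$, $L$ and $\kappa$. The data law and $\varepsilon$ may vary subject to Assumption~\ref{ass}, and probabilities refer to $G$.

\begin{theorem}[Squaring law]\label{thm:main}
	Let $L\geq4$ and $N\geq2$. There is $\eta_0>0$, depending only on the fixed parameters, such that the following hold for each $\eta\in(0,\eta_0]$.
	\begin{enumerate}[label=\alph*.]
		\item For every $q<1$ there is $C$, independent of $\varepsilon$ and of the data law, such that whenever $0<\varepsilon+|\xi|\leq1/C$, with probability at least $q$,
		\begin{equation*}
			\frac1C\,\frac{\log(1+s_3/s_2)}{s_3\cdots s_L}\leq\tau\leq C\,\frac{\log(1+s_3/s_2)}{s_3\cdots s_L}.
		\end{equation*}
		\item If $\xi\to0$ and $\varepsilon/|\xi|^{2^{L-3}}\to0$, then, with the $o(1)$ term tending to zero in probability,
		\begin{equation*}
			\tau=(1+o(1))\,\frac{\log(s_3/s_2)}{2^{L-2}\alpha\Gamma\,|\xi|^{2^{L-2}-1}}.
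		\end{equation*}
	\end{enumerate}
\end{theorem}

At $\varepsilon=0$ there is no randomness, and part b becomes
\begin{equation}\label{eq:zero}
	\tau=(1+o(1))\,\frac{\log(1/|\xi|)}{2\alpha\Gamma\,|\xi|^{2^{L-2}-1}}.
\end{equation}
For an eight-layer sigmoid network, $\xi=\mu/(4\sqrt N)$ and the exponent is $63$. The sigmoid differs from $\frac12\tanh(z/2)$ only by an additive constant. For the latter activation the origin is a critical point for every $\mu$, and the flow from it never moves.

\subsection{Exponents and Sample Size}

Two consequences show how sensitive the plateau is to the mean. The first describes the passage between the two extreme regimes.

\begin{corollary}\label{cor:staircase}
	In the setting of Theorem~\ref{thm:main}, if $|\mu|=\varepsilon^\beta$ with $\beta>0$, then as $\varepsilon\to0$,
	\begin{equation*}
		\frac{\log\tau}{\log(1/\varepsilon)}\longrightarrow\sum_{j=0}^{L-3}\min\left(1,2^j\beta\right)\qquad\text{in probability.}
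	\end{equation*}
\end{corollary}
\begin{proof}
	We have $s_{L-j}\asymp\varepsilon^{\min(1,2^j\beta)}$ and $\log2\leq\log(1+s_3/s_2)\lesssim\log(1/\varepsilon)$. Apply part a.
\end{proof}

The exponent has $L-1$ linear pieces, with breaks at $\beta=1,\frac12,\dots,2^{-(L-3)}$. Each halving of $\beta$ lifts one more layer above its initial scale. Thus the mean matters as soon as $|\mu|\gg\varepsilon$, but the initialization disappears from the exponent only when $\varepsilon\lesssim|\mu|^{2^{L-3}}$.

The second consequence concerns labels that are centered in the population. A finite sample still has a small mean, and at zero initialization this fluctuation is what starts the flow.

\begin{corollary}\label{cor:sample}
	In the setting of Theorem~\ref{thm:main}, let a population law satisfy Assumption~\ref{ass}b with strict inequalities, with $\E[y]=0$ and $\E[y^2]=\varsigma^2$. Train from $W=0$ on $n$ independent samples, and put $k\doteq2^{L-2}-1$. Then, in distribution as $n\to\infty$,
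	\begin{equation*}
		\frac{\tau}{n^{k/2}\log n}\longrightarrow\frac1{4\alpha\Gamma}\left(\frac{2|b|}{\alpha\varsigma|\zeta|}\right)^k,\qquad\zeta\sim\mathcal N(0,1).
	\end{equation*}
\end{corollary}
\begin{proof}
	With probability tending to one, the empirical law satisfies Assumption~\ref{ass}b and has mean $\hat\mu\neq0$. Moreover $\widehat\Gamma\to\Gamma$, and $\sqrt n\,\hat\mu\to\varsigma\zeta$ in distribution. Since \eqref{eq:zero} holds along every sequence of admissible laws with $\xi\to0$, it is uniform in the law, and we may substitute these limits.
\end{proof}

More data therefore lengthens this plateau, by a power of $n$ that roughly doubles with each added layer.

\subsection{Proof of Theorem~\ref{thm:main}}

The trajectory has four stages. The network fits the mean by a time $t_0$, and acquires a positive overlap with the signal by a time $t_1$. The lower layers then grow until $R=s^{3/5}$ at a time $t_2$, after which a short final stage brings $F$ to $\eta$. The main difficulty is that the fitted mean pins the component $W_Le$ of the readout. The readout therefore need not grow with the other layers, and we cannot rely on balance across all of them.

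We begin with estimates used in every stage. Following \citet{RawalDeWeese2026}, propagate the signal forward and the sensitivity backward by $A_\ell\doteq W_\ell A_{\ell-1}$, $B_L\doteq1$ and $B_\ell\doteq W_{\ell+1}^\top B_{\ell+1}$. Set
\begin{equation*}
	\lambda\doteq\alpha^{L-1}A_L=\alpha^{L-1}\langle B_\ell,A_\ell\rangle,\qquad H_\ell\doteq\nabla_\ell\lambda=\alpha^{L-1}B_\ell A_{\ell-1}^\top .
\end{equation*}
In the next three lemmas, implicit constants and the small radius $M_0\leq1$ depend only on the fixed parameters.

\begin{lemma}\label{lem:expand}
	If $M\leq1$, then $\|\nabla_1m\|\lesssim u_{2:L}$ and
	\begin{align}
		m&=bW_Le-\mu+O(Mu_L),&\nabla_\ell m&=b\alpha^{L-\ell}B_\ell e^\top+O(Mu_{\ell+1:L})\quad(\ell\geq2),\label{eq:m}\\
		\Lambda&=\lambda+O(Mu_{1:L}),&\nabla_\ell\Lambda&=H_\ell+O(M\hat u_\ell)\quad(\ell\geq1).\label{eq:Lambda}
	\end{align}
\end{lemma}
\begin{proof}
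	Put $Z\doteq1+\|x\|$, and let $\Delta$ denote the value of a quantity at input $x$ minus its value at input $0$. Since $\sigma'$ and $\sigma''$ are bounded, induction gives, for $1\leq\ell<L$,
	\begin{equation*}
		\|z_\ell\|\lesssim u_\ell Z,\quad h_\ell=be+O(MZ),\quad\sigma'(z_\ell)=\alpha\mathbf 1+O(MZ),\quad\|\Delta z_\ell\|+\|\Delta h_\ell\|\lesssim u_{1:\ell}Z .
	\end{equation*}
	The vector $\delta_\ell$ is the product of the factors $\operatorname{diag}(\sigma'(z_j))W_{j+1}^\top$ for $\ell\leq j<L$. Replacing the bounded diagonal factors one at a time yields
	\begin{equation*}
		\|\delta_\ell\|\lesssim u_{\ell+1:L},\qquad\delta_\ell=\alpha^{L-\ell}B_\ell+O(Mu_{\ell+1:L}Z),\qquad\|\Delta\delta_\ell\|\lesssim u_{1:L}Z .
	\end{equation*}
	The claims about $m$ follow by taking expectations of $f=W_Lh_{L-1}$ and of $J_\ell\doteq\nabla_\ell f=\delta_\ell h_{\ell-1}^\top$.

	By the mean value theorem, $\Delta h_\ell=V_\ell W_\ell\Delta h_{\ell-1}$ with $V_\ell$ diagonal, bounded, and equal to $\alpha I+O(MZ)$. Hence $\Delta h_\ell=\alpha^\ell W_\ell\cdots W_1x+O(Mu_{1:\ell}Z^2)$. It follows that
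	\begin{align*}
		\Delta f&=\alpha^{L-1}W_L\cdots W_1x+O(Mu_{1:L}Z^2),\\
		\Delta J_\ell&=\delta_\ell(\Delta h_{\ell-1})^\top+(\Delta\delta_\ell)\,h_{\ell-1}^\top\big|_{x=0}=\alpha^{L-1}B_\ell(W_{\ell-1}\cdots W_1x)^\top+O(M\hat u_\ell Z^2).
	\end{align*}
	Insert these into $\Lambda=\Cov(\Delta f,y)-\frac12\Var(\Delta f)$ and $\nabla_\ell\Lambda=\Cov(\Delta J_\ell,y-\Delta f)$. Cauchy--Schwarz and Assumption~\ref{ass}b give \eqref{eq:Lambda}.
\end{proof}

The next lemma records the part of the balance law that survives once $m$ is small. It involves the readout only through $W_LQ$. Let $D_\ell\doteq W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$, and define
\begin{align*}
	\mathcal D&\doteq\left\|W_1(I-\hat a\hat a^\top)\right\|^2+\sum_{\ell=1}^{L-2}\|D_\ell\|+\left|\|W_LQ\|^2-\|QW_{L-1}\|^2\right|,\\
	\mathcal E&\doteq Mu_L\left(u_{1:L-1}+|m|\right).
\end{align*}

\begin{lemma}\label{lem:drift}
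	If $M\leq1$, then for $\ell<L$,
	\begin{equation}\label{eq:field}
		\|\dot W_\ell-H_\ell\|\lesssim M\hat u_\ell+|m|u_L,\qquad\|(\dot W_L-H_L)Q\|\lesssim M(\hat u_L+|m|).
	\end{equation}
	Consequently, for $\ell<L$ and almost every time,
	\begin{equation}\label{eq:drift}
		u_\ell\|\dot W_\ell-H_\ell\|\lesssim\mathcal E,\qquad\frac12\frac{d}{dt}u_\ell^2=\Lambda+O(\mathcal E),\qquad|\dot{\mathcal D}|\lesssim\mathcal E .
	\end{equation}
\end{lemma}
\begin{proof}
	The bounds \eqref{eq:field} follow from \eqref{eq:flow}, Lemma~\ref{lem:expand} and $e^\top Q=0$. Each of them, multiplied by the norm of its layer, is $O(\mathcal E)$. Together with $\langle W_\ell,H_\ell\rangle=\lambda=\Lambda+O(\mathcal E)$, this gives the first two claims of \eqref{eq:drift}. Finally, $H_1(I-\hat a\hat a^\top)=0$ and $W_{\ell+1}^\top H_{\ell+1}=H_\ell W_\ell^\top$. The terms $H_\ell$ therefore cancel in the derivative of each summand of $\mathcal D$, leaving only errors of size $O(\mathcal E)$.
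\end{proof}

Assume from now on that $\varepsilon,|\xi|\leq1$, so that $s_1\leq\dots\leq s_L$. For $\bar R\in[0,1]$, the numbers $w_\ell=s_\ell+\bar R$ satisfy $w_{\ell+1}^2\leq3w_\ell$. Downward induction on $\ell$ then gives
\begin{equation}\label{eq:scales}
	w_L\,w_{\ell+1:L}\lesssim w_\ell\quad(\ell\geq1),\qquad s^{2^{L-\ell}}\lesssim s_\ell\quad(\ell\geq2).
\end{equation}
The first inequality is what keeps the mean residual small after it has been fitted.

\begin{lemma}\label{lem:residual}
	Suppose that $M\leq M_0$ and $u_\ell\leq K(s_\ell+\bar R)$ for all $\ell$ on an interval $[t',t]$. Then
	\begin{equation*}
		|m(t)|\leq|m(t')|\exp\left(-b^2(t-t')/2\right)+C_K\prod_{\ell<L}(s_\ell+\bar R).
	\end{equation*}
\end{lemma}
\begin{proof}
	By \eqref{eq:flow},
	\begin{equation}\label{eq:mdot}
		\dot m=-\|\nabla m\|^2m+\langle\nabla m,\nabla\Lambda\rangle .
	\end{equation}
	For small $M_0$ we have $\|\nabla_Lm\|^2\geq b^2/2$. By Lemma~\ref{lem:expand} and \eqref{eq:scales}, the last term is at most $C_K\sum_\ell w_{\ell+1:L}w_{1:L}/w_\ell\lesssim C_Kw_{1:L-1}$ in absolute value. Variation of constants finishes the proof.
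\end{proof}

We obtain uniformity by compactness. Take any sequence of data laws and values of $\varepsilon$ with $0<s\to0$. Pass to a subsequence along which $A_0$ converges and
\begin{equation*}
	\varepsilon/s_\ell\to p_\ell,\qquad s_2/s_\ell\to\rho_\ell,\qquad\xi/s\to\xi_\infty .
\end{equation*}
Note that $|\xi_\infty|=1-p_L$. Now fix $G$. The statements below hold far enough along this subsequence. Unless we say otherwise, constants may depend on $G$ and on the subsequence, but not on its index.

\begin{lemma}\label{lem:cascade}
	At time $t_0\doteq s^{-1/2}$ we have $|m|\lesssim s_{1:L-1}$, $W_1=\varepsilon G_1+o(s_1)$, and
	\begin{equation*}
		W_\ell=\varepsilon G_\ell+\frac2\alpha\xi^{2^{L-\ell}}ee^\top+o(s_\ell)\quad(2\leq\ell<L),\qquad W_L=\varepsilon G_LQ+\frac2\alpha\xi e^\top+o(s).
	\end{equation*}
\end{lemma}
\begin{proof}
	We first show that $u_\ell\lesssim s_\ell$ on $[0,t_0]$. Suppose that $u_\ell\leq Ks_\ell$ for all $\ell$ on $[0,t]$, where $t\leq t_0$. We have $|m(0)|\lesssim s$, $s_{1:L}=s_2^2S$ and $S\leq s^2$. Lemmas~\ref{lem:expand} and~\ref{lem:residual} give
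	\begin{equation*}
		\int_0^t|m|\leq Cs+C_Kt_0s^{L-1}\leq2Cs,\qquad\int_0^t\|\nabla_\ell\Lambda\|\leq C_Kt_0Ss_\ell=o(s_\ell).
	\end{equation*}
	Hence $\sup u_\ell\lesssim s_\ell+s\sup u_{\ell+1:L}$ on $[0,t]$, with a constant independent of $K$. Downward induction and \eqref{eq:scales} give $u_\ell\lesssim s_\ell$, again independently of $K$. For large $K$ the supposed bound is thus never attained, and it holds on $[0,t_0]$.

	By \eqref{eq:scales}, $s_{1:L-1}$ is at least a fixed power of $s$, so Lemma~\ref{lem:residual} gives the bound on $m(t_0)$. The first layer moves by $O(s\,s_{2:L})+o(s_1)=o(s_1)$.

	For the other layers, put $\chi(t)\doteq-\frac{\alpha b}2\int_0^tm$, so that $\int_0^{t_0}|\dot\chi|\lesssim s$. By \eqref{eq:m} and the bounds just proved, uniformly on $[0,t_0]$,
	\begin{equation*}
		W_\ell(t)=\varepsilon G_\ell+\frac2\alpha\int_0^t\dot\chi\,\alpha^{L-\ell}B_\ell e^\top+o(s_\ell)\qquad(\ell\geq2).
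	\end{equation*}
	Thus $W_L=\varepsilon G_L+\frac2\alpha\chi e^\top+o(s)$. We claim that $W_\ell=\varepsilon G_\ell+\frac2\alpha\chi^{2^{L-\ell}}ee^\top+o(s_\ell)$ for $2\leq\ell<L$. If the formulas hold for the layers above $\ell$, then multiplying them and using $|\chi|^{2^{L-j}}\lesssim s_j$ gives
	\begin{equation*}
		\alpha^{L-\ell}B_\ell=2^{L-\ell}\chi^{2^{L-\ell}-1}e+O(\varepsilon)+o(s_{\ell+1:L}).
	\end{equation*}
	Integrated against $\dot\chi$, the main term gives $\chi^{2^{L-\ell}}e$. The errors give $O(\varepsilon s)+o(s\,s_{\ell+1:L})=o(s_\ell)$, which proves the claim.

	Finally, $m(t_0)=o(s)$ and \eqref{eq:m} imply $\chi(t_0)=\xi-\frac\alpha2\varepsilon G_Le+o(s)$. This gives the stated form of $W_L$. It also gives $\chi(t_0)=(1+o(1))\xi+O(\varepsilon)$, and so $\chi(t_0)^{2^{L-\ell}}=\xi^{2^{L-\ell}}+o(s_\ell)$ for $2\leq\ell<L$.
\end{proof}

The overlap $\lambda$ may be negative at time $t_0$. We next show that it almost surely becomes positive. The reason is that a multilinear function is harmonic, so its gradient flow preserves volume. The argument is a form of Poincar\'e recurrence.

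\begin{lemma}\label{lem:sign}
	For almost every $G$ there is a time $t_1\geq t_0$ with $t_1\lesssim1/S$ at which
	\begin{equation*}
		u_\ell\asymp s_\ell\quad(1\leq\ell\leq L),\qquad|m|\lesssim s_{1:L-1},\qquad F\asymp s_{1:L}.
	\end{equation*}
	If $\rho_\ell=0$, then $W_\ell(t_1)=W_\ell(t_0)+o(s_\ell)$.
\end{lemma}
\begin{proof}
	Consider the rescaled weights $W_\ell(t_0+\theta/S)/s_\ell$. While they stay bounded, Lemma~\ref{lem:residual} gives $|m|\lesssim s_{1:L-1}$. The errors in \eqref{eq:field}, divided by $s_\ell S$, are then $O(s)$. Also $W_Le/s=2\xi_\infty/\alpha+o(1)$ by \eqref{eq:m}. By Gr\"onwall's inequality, the rescaled weights converge to the solution of
	\begin{equation}\label{eq:limit}
		U_\ell'=\rho_\ell^2H_\ell(U)\quad(\ell<L),\qquad U_L'=\rho_L^2H_L(U)Q,
	\end{equation}
	uniformly on compact subsets of its interval of existence. Here $H_\ell$ is formed with the limit of $A_0$. By Lemma~\ref{lem:cascade}, the initial condition is
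	\begin{equation*}
		U_1=p_1G_1,\qquad U_\ell=p_\ell G_\ell+\tfrac2\alpha(1-p_\ell)ee^\top\quad(2\leq\ell<L),\qquad U_L=p_LG_LQ+\tfrac2\alpha\xi_\infty e^\top .
	\end{equation*}
	It suffices to find $\theta_1$ with $\lambda(U(\theta_1))>0$. Indeed, every $U_\ell(\theta_1)$ is then nonzero. Since $m^2=o(s_{1:L})$, we also get $F/s_{1:L}\to\lambda(U(\theta_1))$ at $t_1\doteq t_0+\theta_1/S$.

	Since $\rho_1=1$, we have $\lambda'\geq\|H_1\|^2$ along \eqref{eq:limit}. If $p_2=0$, then every $p_\ell$ vanishes. In that case $\lambda=0$ and $H_1\neq0$ initially, and any small $\theta_1>0$ works.

	Suppose that $p_2>0$, so that $\rho_\ell=p_\ell/p_2$. Let $\mathcal A$ be the affine space on which $U_Le$ and the layers with $p_\ell=0$ take their initial values. It does not depend on $G$, it is invariant under \eqref{eq:limit}, and $U(0)$ has a density on it. The frozen layers are the top ones and are nonzero multiples of $ee^\top$ or $e^\top$. If no layer is frozen, $U_L$ can be chosen nonzero because $N\geq2$. In either case the polynomial $H_1$ is not identically zero on $\mathcal A$, so it is nonzero almost everywhere. The vector field is divergence-free on $\mathcal A$, because $H_\ell$ does not depend on $U_\ell$.

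	If $\lambda\leq0$ along a whole forward orbit, that orbit is bounded. Indeed, $(\|U_\ell\|^2)'=2\rho_\ell^2\lambda\leq0$ for $\ell<L$. The readout is either frozen, or else $\rho_{L-1}\geq\rho_L>0$ and $\rho_L^{-2}\|U_LQ\|^2-\rho_{L-1}^{-2}\|QU_{L-1}\|^2$ is constant.

	It remains to show that almost no orbit is bounded. Let $\mathcal T\subset\mathcal A$ be the compact set of points whose forward orbit stays in a given closed ball. The time-one map $\Phi$ is injective, preserves volume and sends $\mathcal T$ into itself. Thus $\Phi(\mathcal T)$ has full measure in $\mathcal T$, and $\int_{\mathcal T}\lambda\circ\Phi=\int_{\mathcal T}\lambda$. But $\lambda\circ\Phi>\lambda$ wherever $H_1\neq0$, so $\mathcal T$ is null. Take a countable union of balls.
\end{proof}

Fix such a $G$, and write $w_\ell\doteq s_\ell+R$ with $R=u_1(t)$. To control the next stage we show that $F/u_{1:L-1}$ is almost nondecreasing. This adapts the monotonicity of the normalized margin in \citet{LyuLi2020}, with the pinned readout left out of the normalization.

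\begin{lemma}\label{lem:growth}
	After $t_1$, the norm $R$ increases until it reaches $s^{3/5}$ at a finite time $t_2$. On $[t_1,t_2]$,
	\begin{equation}\label{eq:boot}
		u_\ell\lesssim w_\ell\quad(1\leq\ell\leq L),\qquad|m|\lesssim w_{1:L-1},\qquad s\,w_{1:L-1}\lesssim F,
	\end{equation}
	and
	\begin{equation}\label{eq:euler}
		\mathcal E+m^2\lesssim s^{1/5}F,\qquad u_\ell\dot u_\ell=F\left(1+O(s^{1/5})\right)\quad(\ell<L).
	\end{equation}
	Moreover $\mathcal D(t_2)=o(R(t_2)^2)$.
\end{lemma}
\begin{proof}
	For large $K$, the bounds \eqref{eq:boot} hold strictly at $t_1$ with constant $K$. Suppose that they hold with this constant on $[t_1,t]$, and that $R\leq s^{3/5}$ there. Then $M\leq2Ks^{3/5}$, so
	\begin{equation*}
		\mathcal E+m^2\leq C_Ks^{6/5}w_{1:L-1}\leq KC_Ks^{1/5}F .
	\end{equation*}
	With \eqref{eq:drift} and $\Lambda=F+m^2/2$, this proves \eqref{eq:euler} with constants depending on $K$. We now recover \eqref{eq:boot} with constants that do not.

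	Each $u_\ell$ with $\ell<L$ is increasing, and
	\begin{equation}\label{eq:norms}
		u_\ell^2-u_\ell(t_1)^2=(1+o(1))\left(R^2-R(t_1)^2\right).
	\end{equation}
	Since $u_\ell(t_1)\asymp s_\ell\gtrsim R(t_1)$, we obtain $u_\ell\asymp w_\ell$ for $\ell<L$. Next,
	\begin{equation*}
		\frac{\dot F}F\geq\sum_{\ell<L}\frac{\dot u_\ell^2}F\geq\left(1-C_Ks^{1/5}\right)\frac{d}{dt}\log u_{1:L-1}.
	\end{equation*}
	By \eqref{eq:scales}, the total increase of $\log u_{1:L-1}$ is $O(\log(1/s))$. Hence $F/u_{1:L-1}$ stays above half its value at $t_1$, which is of order $s$. This is the third bound.

	For the readout, \eqref{eq:m} gives $|W_Le|\lesssim|\mu|+C_Ks^{6/5}\lesssim s$. Integrating $|\dot{\mathcal D}|\leq C_Ks^{1/5}R\dot R$ gives $\mathcal D\leq Cs^2+o(R^2)$. Therefore $\|W_LQ\|^2\leq u_{L-1}^2+\mathcal D\lesssim w_L^2$, and $u_L\lesssim w_L$. Lemma~\ref{lem:residual}, applied with these improved bounds and $\bar R=R(t)$, gives $|m|\lesssim w_{1:L-1}$.

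	For large $K$, then, none of the bounds can fail before $R=s^{3/5}$. This level is reached because $R\dot R\geq F(t_1)/2$. At that time $s^2=o(R^2)$, which gives the claim about $\mathcal D$.
\end{proof}

The error estimate in \eqref{eq:euler} cannot be continued until $R$ is of order one, since the ratio $R^2/s$ ceases to be small. For the last stage we prove a gradient inequality with an explicit exponent, and use the path-length argument of \citet{Lojasiewicz1963}.

\begin{lemma}\label{lem:late}
	There is $\eta_0>0$, depending only on the fixed parameters, such that $F$ reaches $\eta_0$ by time $t_2+o(1/S)$.
\end{lemma}
\begin{proof}
	Until the last paragraph, constants depend only on the fixed parameters, and we decrease $M_0$ as needed. Consider any point with $F>0$ and
	\begin{equation}\label{eq:region}
		M\leq M_0,\qquad\mathcal D\leq R^2/2,\qquad|\mu|\leq R .
	\end{equation}
	Since $u_{\ell+1}^2-u_\ell^2=\operatorname{tr}D_\ell$, we have $u_\ell\lesssim R$ for $\ell<L$, and then $\|W_LQ\|\lesssim R$. Positivity of $F$ gives
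	\begin{equation}\label{eq:positive}
		m^2<2\Lambda\lesssim u_LR^{L-1}.
	\end{equation}
	In particular $|m|\lesssim R$. By \eqref{eq:m}, $|W_Le|\lesssim R+Mu_L$, and so $M\lesssim R$.

	As in the proof of Lemma~4.7 of \citet{RawalDeWeese2026}, balance passes the gain $\gamma_\ell\doteq\|A_\ell\|/\|A_{\ell-1}\|$ up the network. With $a_\ell\doteq A_\ell/\|A_\ell\|$ we have $\|W_\ell^\top a_\ell\|\geq\langle W_\ell^\top a_\ell,a_{\ell-1}\rangle=\gamma_\ell$, whence $\gamma_{\ell+1}^2\geq\gamma_\ell^2-\|D_\ell\|$. Also $\gamma_1^2=R^2-\|W_1(I-\hat a\hat a^\top)\|^2$. By induction $\gamma_\ell^2\geq R^2-\mathcal D\geq R^2/2$ for $\ell<L$. Consequently,
	\begin{equation*}
		\|H_{L-1}\|\asymp u_LR^{L-2},\qquad\|\nabla_L\Lambda\|\asymp R^{L-1},\qquad\|\nabla_Lm\|\asymp1 .
	\end{equation*}
	We claim that
	\begin{equation}\label{eq:gradient}
		\|\dot W\|\gtrsim u_LR^{L-2}+R^{2L-3}.
	\end{equation}
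	This is clear if $\|\dot W_L\|\geq\frac12\|\nabla_L\Lambda\|$. Otherwise the two terms of $\dot W_L=-m\nabla_Lm+\nabla_L\Lambda$ have comparable norms, so $|m|\asymp R^{L-1}$. Then \eqref{eq:positive} forces $u_L\gtrsim R^{L-1}$, while \eqref{eq:field} gives $\|\dot W_{L-1}\|\gtrsim u_LR^{L-2}$. This proves \eqref{eq:gradient}.

	In both cases $|m|\lesssim R^{L-1}+\|\dot W\|$. Moreover $F\lesssim u_LR^{L-1}\lesssim R\|\dot W\|$ and $R\lesssim\|\dot W\|^{1/(2L-3)}$. Therefore
	\begin{equation}\label{eq:loj}
		\mathcal E\lesssim R^2\|\dot W\|,\qquad\|\dot W\|\gtrsim F^{1-1/(2L-2)}.
	\end{equation}

	The conditions \eqref{eq:region} hold strictly at $t_2$. Follow the flow for as long as they hold and $F\leq\eta_0$. By \eqref{eq:loj}, the length of this path is
	\begin{equation*}
		\int\|\dot W\|\,dt=\int\frac{dF}{\|\dot W\|}\leq\ell_0\doteq C\eta_0^{1/(2L-2)}.
	\end{equation*}
	Since $\Lambda>0$, \eqref{eq:drift} and \eqref{eq:loj} give $\frac{d}{dt}\log R\geq-C\|\dot W\|$. For small $\eta_0$ it follows that $R(t')\leq2R(t)$ whenever $t_2\leq t'\leq t$. Hence
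	\begin{equation*}
		M\leq o(1)+\ell_0,\qquad\mathcal D\leq(o(1)+C\ell_0)R^2,\qquad R\geq s^{3/5}/2 .
	\end{equation*}
	For small $\eta_0$, none of the conditions \eqref{eq:region} can therefore fail before $F=\eta_0$.

	Integrating $\dot F\gtrsim F^{2-1/(L-1)}$ shows that this stage lasts $O(F(t_2)^{-(L-2)/(L-1)})$. By \eqref{eq:boot} and $L\geq4$, we have $F(t_2)\gtrsim s^{1+3(L-1)/5}\geq s^{14(L-1)/15}$. The duration is thus $O(s^{-14(L-2)/15})$, which is $o(1/S)$ because $S\leq s^{L-2}$.
\end{proof}

It remains to measure the stage $[t_1,t_2]$, using $R$ as the clock.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
	Since $F$ is nondecreasing and $F(t_2)\to0$, we have $\tau>t_2$. Lemmas~\ref{lem:sign}--\ref{lem:late} give
	\begin{equation*}
		\tau=(t_2-t_1)+O(1/S),\qquad t_2-t_1=(1+o(1))\int_{R(t_1)}^{s^{3/5}}\frac{R\,dR}F .
	\end{equation*}
	Because $L\geq4$, \eqref{eq:boot} implies $F\gtrsim R^2(s_3+R)s_{4:L}$. The time spent between two levels $R_-<R_+$ is therefore at most a constant times
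	\begin{equation}\label{eq:clock}
		\frac1{s_{4:L}}\int_{R_-}^{R_+}\frac{dR}{R(s_3+R)}\leq\frac1S\min\left\{\log\frac{R_+}{R_-},\ \log\left(1+\frac{s_3}{R_-}\right)\right\}.
	\end{equation}
	Conversely, for $R\leq R(t_1)+s_3$ we have $F\lesssim w_{1:L}\lesssim R^2S$, so that $t_2-t_1\gtrsim S^{-1}\log(1+s_3/R(t_1))$. Since $R(t_1)\asymp s_2\leq s_3$, we conclude that $\tau\asymp S^{-1}\log(1+s_3/s_2)$ along the subsequence, for almost every $G$.

	Suppose that part a failed for some $q$. Then for each $n$ there would be a problem with $s\leq1/n$ whose escape time violates the bounds for $C=n$ with probability greater than $1-q$. Along a subsequence as above, the indicator of this event tends to zero almost surely. This contradicts dominated convergence.

	For part b it suffices, in the same way, to prove almost sure convergence along the subsequence. Now $\psi\doteq\log(s_3/s_2)\to\infty$, and $p_\ell=\rho_\ell=0$ for $\ell\geq3$. By \eqref{eq:clock}, the time spent outside the window $\psi s_2\leq R\leq s_3/\psi$ is $O(S^{-1}\log\psi)=o(\psi/S)$.

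	From $t_1$ to the end of the window, $R\dot R\asymp F\asymp R^2S$. For $\ell\geq3$ this gives $\|\dot W_\ell\|\lesssim\hat u_\ell+|m|\lesssim R\dot R/s_\ell$, so layer $\ell$ moves by $O(R^2/s_\ell)=o(s_\ell)$. Lemmas~\ref{lem:cascade} and~\ref{lem:sign} then show that throughout the window,
	\begin{equation*}
		\alpha^{L-1}\Gamma\|B_2\|=(1+o(1))\,\Omega,\qquad\Omega\doteq2^{L-2}\alpha\Gamma|\xi|^{2^{L-2}-1}\asymp S .
	\end{equation*}
	In the window $u_2=(1+o(1))R$ by \eqref{eq:norms}, and $F=(1+o(1))\lambda$ by \eqref{eq:Lambda} and \eqref{eq:euler}. Since $\lambda\leq\alpha^{L-1}\Gamma\|B_2\|u_1u_2$,
	\begin{equation*}
		\frac{d}{dt}\log R\leq(1+o(1))\,\Omega .
	\end{equation*}
	For the opposite bound, $\|H_\ell\|\geq\lambda/u_\ell$, so \eqref{eq:drift} and \eqref{eq:euler} give $\|\dot W_\ell\|=(1+o(1))\|H_\ell\|$ for $\ell=1,2$. Also
	\begin{equation*}
		\|H_1\|\|H_2\|=\alpha^{2L-2}\Gamma\|B_2\|\,\|B_1\|\|A_1\|\geq\alpha^{L-1}\Gamma\|B_2\|\,\lambda .
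	\end{equation*}
	Hence $\dot F\geq2\|\dot W_1\|\|\dot W_2\|\geq(2-o(1))\,\Omega F$. Across the window, $\log R$ increases by $(1+o(1))\psi$ and $\log F$ by $(2+o(1))\psi$. The two differential inequalities show that the crossing takes time $(1+o(1))\psi/\Omega$, as claimed.
\end{proof}

Theorem~\ref{thm:main} fixes the architecture and sends the mean to zero. Its constants depend on $L$ and $N$, so it does not yet say how the delay grows with depth for a given dataset. We turn to this next.

\section{Depth and Width}\label{sec:depth}

We now start from $W(0)=0$ and consider the exit time $\tau^\circ\doteq\inf\{t\geq0:\sum_\ell u_\ell\geq\vartheta\}$. In this section all constants depend only on $\sigma$ and $\kappa$.

\begin{theorem}[Doubly exponential plateau]\label{thm:depth}
	Under Assumption~\ref{ass}a,b, suppose that $\E[x]=0$, that $\|x\|\leq\kappa$ almost surely, and that $W(0)=0$. There are $\vartheta,\xi_0,c,C>0$ such that for all $L\geq3$, all $N$ and $d$, and $0<|\xi|\leq\xi_0$,
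	\begin{equation*}
		\left(\frac c{|\xi|}\right)^{2^{L-2}-1}\leq\tau^\circ\leq\left(\frac C{|\xi|}\right)^{2^L}.
	\end{equation*}
	Up to the time on the left, $F\leq(C|\xi|)^{2^{L-1}}$.
\end{theorem}

For a fixed dataset with $\mu\neq0$, such as one with labels in $\{0,1\}$, we have $|\xi|\asymp N^{-1/2}$. There is then a width $N_0$ such that
\begin{equation*}
	\log\tau^\circ\asymp2^L\log N\qquad\text{for all }L\geq3\text{ and }N\geq N_0 .
\end{equation*}

\subsection{Reduction to a Chain}

Replacing $\sigma(z)$ by $-\sigma(-z)$ amounts to negating $W_1$ and $W_L$, and negating $y$ amounts to negating $W_L$. We may therefore assume that $b>0$ and $\mu>0$. The loss and the initial point are invariant under permutations of the units in each hidden layer. By uniqueness, the flow stays in the subspace
\begin{equation*}
	W_1=e\,\omega_1^\top,\qquad W_\ell=\omega_\ell ee^\top\quad(2\leq\ell<L),\qquad W_L=\omega_Le^\top,
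\end{equation*}
with $\omega_1\in\R^d$ and the other $\omega_\ell$ scalar. This parametrization is an isometry. Hence $\omega$ follows the gradient flow of a width-one network with activation $\sigma_N(z)\doteq\sqrt N\sigma(z/\sqrt N)$, and we use $z_\ell$, $h_\ell$, $\delta_\ell$ and $\nabla_\ell$ for that network. Write $v_\ell\doteq\alpha u_\ell$ and $\hat v_\ell\doteq\prod_{j\neq\ell}v_j$.

\begin{lemma}\label{lem:chain}
	If $\vartheta$ is small and $\sum_\ell u_\ell\leq\vartheta$, then for $\ell\geq2$,
	\begin{align*}
		m+\mu&=b\,\omega_L(1+O(\vartheta)),&\Lambda&=\alpha^{L-1}\omega_{2:L}\left(\langle\omega_1,A_0\rangle+O(\vartheta u_1)\right),\\
		\nabla_\ell m&=b\alpha^{L-\ell}\omega_{\ell+1:L}(1+O(\vartheta)),&\nabla_\ell\Lambda&=\alpha^{L-1}\omega_{2:\ell-1}\omega_{\ell+1:L}\left(\langle\omega_1,A_0\rangle+O(\vartheta u_1)\right),\\
		\nabla_1m&=O(\vartheta v_{2:L}),&\nabla_1\Lambda&=\alpha^{L-1}\omega_{2:L}\left(A_0+O(\vartheta)\right).
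	\end{align*}
\end{lemma}
\begin{proof}
	We have $\sigma_N(0)=b\gtrsim1$, $\sigma_N'(0)=\alpha$, $|\sigma_N'|\lesssim1$ and $|\sigma_N''|\lesssim1/b$. For $\|x\|\leq\kappa$, induction gives $|h_j|\leq2b$, and with it
	\begin{equation*}
		|z_j|\lesssim bu_j,\qquad h_j=b(1+O(u_j)),\qquad\sigma_N'(z_j)=\alpha(1+O(u_j))\qquad(1\leq j<L).
	\end{equation*}
	A product of such relative errors over distinct layers is $1+O(\vartheta)$, whatever the depth. Thus $\delta_j=\alpha^{L-j}\omega_{j+1:L}(1+O(\vartheta))$ and $\nabla_xh_j=\alpha^j\omega_{2:j}\,\omega_1(1+O(\vartheta))$. The left column follows from $f=\omega_Lh_{L-1}$, $\nabla_\ell f=\delta_\ell h_{\ell-1}$, $\nabla_1f=\delta_1x$ and $\E[x]=0$. For $\ell\geq2$,
	\begin{equation*}
		\nabla_x(\delta_\ell h_{\ell-1})=\delta_\ell\nabla_xh_{\ell-1}+\delta_\ell h_{\ell-1}\sum_{j=\ell}^{L-1}\frac{\sigma_N''(z_j)}{\sigma_N'(z_j)}\nabla_xz_j=(1+O(\vartheta))\,\delta_\ell\nabla_xh_{\ell-1},
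	\end{equation*}
	because $|h_{\ell-1}\sigma_N''|\lesssim1$ and $\nabla_xz_j=O(v_{\ell:j})\nabla_xh_{\ell-1}$. Integrating along the segment from $0$ to $x$ gives
	\begin{equation*}
		\Delta(\nabla_\ell f)=\alpha^{L-1}\omega_{2:\ell-1}\omega_{\ell+1:L}\langle\omega_1,x\rangle(1+O(\vartheta)),\qquad\Delta f=\alpha^{L-1}\omega_{2:L}\langle\omega_1,x\rangle(1+O(\vartheta)).
	\end{equation*}
	In particular $|\Delta f|\lesssim\vartheta$. The right column follows from $\Lambda=\Cov(\Delta f,y-\Delta f/2)$ and $\nabla_j\Lambda=\Cov(\nabla_jf,y-\Delta f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depth}}

\begin{proof}[Proof of the lower bound]
	Let $c_1$ be a small constant and $\nu\doteq\xi/c_1$. Choose $\xi_0$ so that $\nu<\min(1/2,\alpha\vartheta/3)$. Set $\nu_\ell\doteq\nu^{2^{L-\ell}}$ for $\ell\geq2$, and $\nu_1\doteq\nu_2$. Then
	\begin{equation*}
		\nu\,\nu_{\ell+1:L}\leq\nu_\ell,\qquad\sum_\ell\nu_\ell\leq3\nu,\qquad L\nu_2^2\leq\nu^2 .
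	\end{equation*}
	Suppose that $v_\ell\leq\nu_\ell$ for all $\ell$ on $[0,t]$, where $t\leq c_1/\nu_{3:L}$. Lemma~\ref{lem:chain} applies and gives $\|\nabla_\ell m\|\lesssim b\,\nu_{\ell+1:L}$, $\|\nabla_\ell\Lambda\|\lesssim\nu_{1:L}/\nu_\ell$ and $\|\nabla m\|^2\geq b^2/2$. The last term of \eqref{eq:mdot} is therefore $O(bL\nu_{1:L}/\nu)=O(b\,\nu\,\nu_{3:L})$. Integrating \eqref{eq:mdot} and then \eqref{eq:flow}, we find
	\begin{equation*}
		b\int_0^t|m|\lesssim\frac\mu b+t\,\nu\,\nu_{3:L}\lesssim c_1\nu,\qquad v_\ell(t)\lesssim c_1\nu\,\nu_{\ell+1:L}+c_1\frac{\nu_2^2}{\nu_\ell}\leq2c_1\nu_\ell .
	\end{equation*}
	For small $c_1$ the supposed bounds are strict. They therefore persist until time $c_1/\nu_{3:L}\geq(c_1^2/\xi)^{2^{L-2}-1}$. During this time $\sum_\ell u_\ell<\vartheta$ and $F\leq\Lambda\lesssim\nu_2^2=\nu^{2^{L-1}}$.
\end{proof}

\begin{proof}[Proof of the upper bound]
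	We have $m(0)=-\mu<0$, and $m^2\leq2\mathcal L\leq\kappa$ at all times. Let $t_*$ be the smaller of $\tau^\circ$ and the first zero of $m$. Put $\omega_\parallel\doteq\langle\omega_1,\hat a\rangle$, and consider the closed convex cone
	\begin{equation*}
		\mathcal K\doteq\left\{\omega:\ \omega_\parallel\geq u_1/2,\ \ \omega_2,\dots,\omega_L\geq0\right\}.
	\end{equation*}
	Before $t_*$ the trajectory follows the time-dependent field $|m(t)|\nabla m+\nabla\Lambda$. By Lemma~\ref{lem:chain}, for small $\vartheta$ this field takes values in $\mathcal K$ at every point of $\mathcal K$ with $\sum_\ell u_\ell\leq\vartheta$. Its Euler polygons from the origin stay in $\mathcal K$, and hence so does the trajectory. Before $t_*$ we thus have $|m|\leq\mu$, $\omega_\parallel\asymp v_1$, and
	\begin{equation*}
		\dot\omega_\parallel\asymp v_{2:L},\qquad\dot v_\ell\asymp b|m|v_{\ell+1:L}+\hat v_\ell\quad(\ell\geq2).
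	\end{equation*}
	It follows that $v_{\ell+1}\dot v_{\ell+1}\lesssim\dot v_\ell$ for $2\leq\ell<L$. Since $b\mu=\alpha\mu^2/(2\xi)\lesssim1/\xi$, it also follows that $\xi v_2\dot v_2\lesssim\dot\omega_\parallel$. Integrating from zero gives $v_\ell\gtrsim v_{\ell+1}^2$ and $v_1\gtrsim\xi v_2^2$.

	If $m\geq-\mu/2$, then $v_L\gtrsim\xi$ by Lemma~\ref{lem:chain}. If $m\leq-\mu/2$, then $\dot v_L\gtrsim b\mu\gtrsim\xi$. Since $v_L$ is nondecreasing, $v_L\gtrsim\xi$ at all times between $1$ and $t_*$, and also at $t_*$ if $m(t_*)=0$. At these times, iterating the quadratic bounds gives, for a constant $c_2>0$,
	\begin{equation*}
		v_\ell\geq(c_2\xi)^{2^{L-\ell}}\quad(\ell\geq2),\qquad v_{2:L}\geq(c_2\xi)^{2^{L-1}-1},\qquad v_{1:L}\geq(c_2\xi)^{2^L}.
	\end{equation*}
	Because $\omega_\parallel\leq\vartheta$, the middle bound implies $t_*\lesssim(c_2\xi)^{-2^{L-1}}$. If $t_*=\tau^\circ$ we are done. Otherwise $m(t_*)=0$, and $F(t_*)=\Lambda(t_*)\gtrsim(c_2\xi)^{2^L}$. Between $t_*$ and $\tau^\circ$, whatever the signs of the weights, Lemma~\ref{lem:chain} gives
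	\begin{equation*}
		\dot F\geq\|\dot\omega_1\|^2\gtrsim v_{2:L}^2\gtrsim F^2 .
	\end{equation*}
	Hence $\tau^\circ-t_*\lesssim1/F(t_*)\lesssim(c_2\xi)^{-2^L}$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Summary of Contributions}

When the activation does not vanish at the origin, the layer scales that set the plateau need not be those chosen at initialization. The homogeneity defect shifts the center of the balance law, and fitting the label mean then plants a rank-one seed in every layer but the first. Each seed has the size of the square of the one above. Theorem~\ref{thm:main} gives the resulting escape time for every relative size of a small mean and a small initialization, with the exact constant when the mean dominates. Theorem~\ref{thm:depth} shows that the same mechanism produces a plateau that is doubly exponential in depth on a fixed dataset.

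\subsection{Scope and Limitations}

Both theorems concern gradient flow on the squared loss, with scalar output, no trainable biases, and every layer small at initialization. We have not treated the case of \citet{RawalDeWeese2026} in which only a proper prefix of the layers is small. Theorem~\ref{thm:main} requires $L\geq4$: at depth three the layer that ends the exponential stage is the pinned readout itself, and our estimate \eqref{eq:clock} does not apply.

Theorem~\ref{thm:depth} is restricted to zero initialization and bounded, centered inputs. Its two exponents differ by a factor of about four at large depth. Its upper bound concerns the weights and does not assert a fixed decrease in the loss. We report no experiments.

\subsection{Open Questions}

Equation~\eqref{eq:zero} suggests that the lower exponent in Theorem~\ref{thm:depth} is the true one. Proving this, and extending it to random initialization at large width, would join the two theorems. A second question concerns classification with several outputs, where the label mean becomes the vector of class frequencies. Since the seeds have rank one, class imbalance may then influence which direction is learned first, as well as when.

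\end{document}
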